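# SHARP LEARNING RATES FOR THE KERNEL REGULARIZED REGRESSION WITH A STRONGLY CONVEX CONJUGATE LOSS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sheng, Liu and Wang bounded the error of kernel regularized regression (KRR) in the metric generated by the derivative of the loss $V$, for bounded outputs and losses with a strongly convex conjugate. We give a sharper bound which needs only a $q$-th moment of the output, $2\le q\le\infty$. When $V''(t)$ has the order $(1+|t|)^{-\gamma}$, as it does for their four losses, we determine the exact exponent of the learning rate for all moment, capacity and approximation exponents. The lower bound holds for every choice of the regularization parameter. Their two logarithmic losses turn out to have the best exponent among all losses with a strongly convex conjugate. For $\gamma\ge1$ we also find the minimax exponent and decide when KRR attains it.

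*Mathematics Subject Classification.* Primary: 68Q32, 62G08; Secondary: 90C25, 41A25.

*Key words and phrases.* Kernel regularized regression, learning rate, conjugate loss, $K$-functional, moment condition, lower bound.

## 1. Introduction

A basic question in learning theory is how the loss influences the learning rate of a regularized algorithm. We answer it for a scale of differentiable convex losses.

Let $X$ be a compact subset of a Euclidean space and $\rho$ a probability distribution on $Z=X\times R$. Let $\mathbf z=\{(x_i,y_i)\}_{i=1}^m$, $m\ge3$, be an i.i.d. sample with empirical measure $\rho_{\mathbf z}$. Let $K$ be a Mercer kernel whose reproducing kernel Hilbert space $H_K$ satisfies $\|f\|_\infty\le k\|f\|_K$. For an even convex loss $V$, the KRR algorithm is
$$f_{\mathbf z,\lambda}=\arg\min_{f\in H_K}\Big[\frac1m\sum_{i=1}^mV(y_i-f(x_i))+\lambda\|f\|_K^2\Big].\tag{1.1}$$
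Put $\mathcal E(f)=\int_ZV(y-f(x))\,d\rho$, and let $f_\rho^V$ minimize $\mathcal E$ over all measurable functions. The $K$-functional is
$$D(\lambda)=\min_{f\in H_K}\big[\mathcal E(f)-\mathcal E(f_\rho^V)+\lambda\|f\|_K^2\big],$$
and its minimizer is denoted by $f_\lambda$.

When the conjugate $V^*$ is strongly convex, Sheng, Liu and Wang [14] measure the error by
$$d_V^2(f)=\int_Z\big|V'(y-f(x))-V'(y-f_\rho^V(x))\big|^2d\rho.\tag{1.2}$$
For $V(t)=t^2/2$ this is the squared $L^2(\rho_X)$ error. Their main result, Proposition 4.1 of [14], bounds $d_V^2(f_{\mathbf z,\lambda})$ when $|y|\le M$ and $H_K$ has logarithmic complexity exponent $s$. They apply it to the least square loss and to three further losses $V_1,V_2,V_3$. In the most favourable case of a bounded $V'$, their argument gives, with confidence $1-\delta$,
$$d_V^2(f_{\mathbf z,\lambda})=O\Big(\lambda^{-\frac{4+3s}{4+2s}}m^{-\frac{4+s}{4+2s}}\log^{3/2}\frac4\delta+D(\lambda)\Big).\tag{1.3}$$
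If $D(\lambda)=O(\lambda^\beta)$, the resulting exponent of $1/m$ is smaller than $\beta/(1+\beta)$.

Three kinds of better bounds are known.

(i) Stability gives the rate $m^{-\beta/(1+\beta)}$ in expectation ([21], Chapter 13 of [13]). It needs only a second moment of $y$, but it does not use the capacity.

(ii) For bounded outputs, capacity dependent rates follow from a variance-expectation bound, usually after clipping the estimator ([16, 17]; see also [12]). The unclipped least square algorithm is treated in [4].

(iii) For unbounded outputs, capacity dependent rates are available when the noise is controlled uniformly in $x$. Conditional moments are bounded in [7, 11], and the noise is independent of $x$ in [5, 6]. For self-concordant losses with a minimizer in $H_K$, the bounds of [10] are expressed through the Hessian of the risk.

These results do not identify the rate of (1.1) when one knows only that $\int_Z|y|^qd\rho<\infty$. The noise may then be very large on a small part of $X$, where a robust loss has almost no curvature.

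This paper makes three contributions. First, we prove a general bound which replaces (1.3), and deduce the exact exponent of (1.1) in the metric (1.2) when $V''(t)\sim(1+|t|)^{-\gamma}$. For example, suppose that $y$ has only a second moment, $f_\rho^V\in H_K$ and $s\le2/3$. Up to logarithms, the exact rates are
$$m^{-1/2}\ \text{ for least squares},\qquad m^{-5/8}\ \text{ for }V_3,\qquad m^{-3/4}\ \text{ for }V_1\text{ and }V_2,$$
whereas (i) gives $m^{-1/2}$ for all four. Second, we show that no loss with a strongly convex conjugate has a better exponent than $V_1$ and $V_2$. Third, for $\gamma\ge1$ we determine the minimax exponent in the metric (1.2) and the exact range in which (1.1) attains it.

Section 2 fixes the notation and Section 3 states the results. Section 4 compares them with the literature. The lemmas are in Subsection 5.1 and the proofs of the results in Subsection 5.2. Three quoted tools are collected in the Appendix.

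We write $A=O(B)$ or $A\lesssim B$ if $A\le CB$, and $A\sim B$ if $A\lesssim B\lesssim A$. Constants depend only on $V$, $k$ and the constants in the assumptions of Section 2. We put $t_+=\max\{t,0\}$ and $[t]_U=\max\{-U,\min\{t,U\}\}$.

## 2. Notations and concepts

We call $V$ *admissible* if it is even, convex and differentiable, $V(0)=0<V(t)$ for $t\ne0$, and $V'$ is $c$-Lipschitz. The last property means that $V^*$ is strongly convex with modulus $1/c$. It implies ((2.7) of [14])
$$V(u)-V(v)-V'(v)(u-v)\ge\frac1{2c}|V'(u)-V'(v)|^2.\tag{2.1}$$
Since $\int V'(y-f_\rho^V(x))\,d\rho(y|x)=0$, we obtain the comparison inequality of [14],
$$d_V^2(f)\le2c\big(\mathcal E(f)-\mathcal E(f_\rho^V)\big).\tag{2.2}$$
In particular, (1.2) does not depend on the choice of the minimizer $f_\rho^V$.

We describe the loss by the two functions
$$\mu(t)=\sup_{|u-v|\le t}|V'(u)-V'(v)|,\qquad\kappa(t)=\operatorname*{ess\,inf}_{|u|\le t}V''(u).$$
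For $t,u>0$ we have $V'(t)\le\mu(t)\le ct$ and $\mu(ut)\le\lceil u\rceil\mu(t)$.

For $\gamma\ge0$, let $\mathcal V_\gamma$ be the class of admissible losses with $V''(t)\sim(1+|t|)^{-\gamma}$ almost everywhere, and put $a=(1-\gamma)_+$. In this class $\mu(t)\sim V'(t)$ for $t>0$. For $t\ge1$ both have the order $t^a$, except that the order is $\log(1+t)$ when $\gamma=1$.

The least square loss belongs to $\mathcal V_0$. The other losses of [14] are
$$V_1(t)=|t|\ln\frac{|t|+\sqrt{t^2+4}}2-\sqrt{t^2+4}+2,$$
$$V_2(t)=(1+|t|)\ln(1+|t|)-|t|,\qquad V_3(t)=\sqrt{1+t^2}-1.$$
Their second derivatives are $(t^2+4)^{-1/2}$, $(1+|t|)^{-1}$ and $(1+t^2)^{-3/2}$. Hence $V_1,V_2\in\mathcal V_1$ and $V_3\in\mathcal V_3$.

Let $\mathcal B_r=\{f\in H_K:\|f\|_K\le r\}$, and let $\mathcal N(\mathcal B_r,\eta)$ be its covering number in $C(X)$.

**Assumptions.** For some $2\le q\le\infty$, $s>0$ and $0<\beta\le1$,
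$$\|y\|_{L^q(\rho)}\le M,\tag{2.3}$$
$$\log\mathcal N(\mathcal B_r,\eta)\le c_s(r/\eta)^s\quad\text{for all }r,\eta>0,\tag{2.4}$$
$$D(\lambda)\le c_\beta\lambda^\beta\quad\text{for all }\lambda>0.\tag{2.5}$$
The case $q=\infty$ is the setting of [14]. We always write $p=\min\{s/2,1\}$.

When $q<\infty$, the general bound also needs a growth condition: for some $0\le b<q-1$,
$$\mu(t)\lesssim\min\{V'(t),t^b\},\qquad t\ge1.\tag{2.6}$$
Every $V\in\mathcal V_\gamma$ satisfies (2.6) unless $(q,\gamma)=(2,0)$.

## 3. Learning rates

We begin with a bound for a general loss. Put $w_j=2^{-jq}$ and $\kappa_j=\kappa(2^{j+1}T_0)$, where $T_0$ is the constant of Lemma 5.1. If $q=\infty$, only $j=0$ occurs and $w_0=1$. For $s<2$ define
$$\Phi(\lambda,r)=\sum_{j\ge0}\mu(2^j)\min\Big\{2^jw_j,\ \sqrt{\frac{w_j}m}\,r^p\Delta_j^{1-p}\Big\},\qquad\Delta_j=\min\Big\{r,\ 2^j,\ r\sqrt{\frac\lambda{\kappa_jw_j}}\Big\},\tag{3.1}$$
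with $1/0=\infty$, and
$$\Theta(r)=\sum_{l\ge0}2^{ls}\mu(2^{-l}r)^2.$$
For $s\ge2$ put $\Phi(\lambda,r)=r/\sqrt m$ and $\Theta(r)=r^2\log^3m$.

**Proposition 3.1.** *Let $V$ be admissible. Assume (2.3), (2.4) and, if $q<\infty$, (2.6). Let $0<\lambda\le1$ and $r\ge1$ satisfy*
$$D(\lambda)+\Phi(\lambda,r)\le\lambda r^2.\tag{3.2}$$

*(i) We have*
$$E\,d_V^2(f_{\mathbf z,\lambda})\lesssim\lambda r^2+\frac{\Theta(r)}m\log\frac m\lambda.\tag{3.3}$$

*(ii) There is a constant $C_0$ with the following property. If $0<\delta<1$ and $R>0$ satisfy*
$$\lambda R^2\ge C_0\log\frac4\delta\,\Big[\lambda r^2\log m+\frac Rm\,\mu\big(R+(m/\delta)^{1/q}\big)\Big],\tag{3.4}$$
*then, with confidence $1-\delta$,*
$$d_V^2(f_{\mathbf z,\lambda})\lesssim\lambda R^2+\frac{\Theta(R)}m\log\frac4\delta.\tag{3.5}$$

For the class $\mathcal V_\gamma$ define
$$p_0=\frac{2a+\gamma}{q+\gamma},\qquad\theta=\min\Big\{1,\frac{\beta(q+\gamma)}{q+\gamma-2}\Big\},$$
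with $p_0=0$ and $\theta=\beta$ if $q=\infty$. The rate is governed by
$$P=P_\gamma=\max\big\{p+\theta\,(p_0-p)_+,\ a(1-\beta)\big\}\le1.\tag{3.6}$$

**Theorem 3.1.** *Let $V\in\mathcal V_\gamma$ and assume (2.3)–(2.5). For $\lambda=m^{-1/(\beta+P)}$,*
$$E\,d_V^2(f_{\mathbf z,\lambda})=O\big(m^{-\frac\beta{\beta+P}}\log^6m\big).\tag{3.7}$$
*The logarithm can be omitted if $P=1$ or if $p>\max\{p_0,a(1-\beta)\}$.*

*If $\gamma\ge1$, $P'=\max\{P,(1-\beta)/2\}$ and $\lambda=m^{-1/(\beta+P')}$, then, with confidence $1-\delta$,*
$$d_V^2(f_{\mathbf z,\lambda})=O\Big(m^{-\frac\beta{\beta+P'}}\log^7\frac m\delta\Big).\tag{3.8}$$

The exponent in (3.7) is exact, even if $\lambda$ is chosen with knowledge of both $\mathbf z$ and $\rho$.

**Theorem 3.2.** *Let $0<s<2$. There is a Mercer kernel on $[0,1]$, depending only on $s$ and satisfying (2.4), for which the following holds for all $q$ and $\beta$.*

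*(i) Let $V\in\mathcal V_\gamma$. For every large $m$ there is a distribution $\rho$, satisfying (2.3) with $M=2$ and (2.5) with $c_\beta$ independent of $m$, such that*
$$E\inf_{\lambda>0}d_V^2(f_{\mathbf z,\lambda})\gtrsim m^{-\frac\beta{\beta+P_\gamma}}.\tag{3.9}$$

*(ii) Let $V$ be any admissible loss. For every large $m$ there is such a distribution with*
$$E\inf_{\lambda>0}d_V^2(f_{\mathbf z,\lambda})\gtrsim m^{-\frac\beta{\beta+P_1}}\log^{-2}m.\tag{3.10}$$

Thus, when each loss is measured in its own metric, $V_1$ and $V_2$ have the best possible exponent for all $q$, $s$ and $\beta$.

A kernel with exponent $s'<2$ also satisfies (2.4) for every $s\ge2$. Letting $s'\to2$ shows that the exponent $\beta/(1+\beta)$, which (3.7) gives for $s\ge2$, is exact as well.

For the four concrete losses, (3.6) reads as follows.

| Loss | $P$ | $P$ for bounded outputs |
|---|---|---|
| $t^2/2$ | $\max\{p,\ 2/q,\ 1-\beta\}$ | $\max\{p,1-\beta\}$ |
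| $V_1,\ V_2$ | $p+\min\{1,\beta\frac{q+1}{q-1}\}\,(\frac1{q+1}-p)_+$ | $p$ |
| $V_3$ | $p+\min\{1,\beta\frac{q+3}{q+1}\}\,(\frac3{q+3}-p)_+$ | $p$ |

We finally compare (1.1) with arbitrary algorithms. Put
$$P_*=p+\beta\,(p_0-p)_+.$$

**Theorem 3.3.** *Let $V\in\mathcal V_\gamma$ and $0<s<2$.*

*(i) For the kernel of Theorem 3.2, every large $m$ and every estimator $\hat f$, there is a distribution as in Theorem 3.2 with*
$$E\,d_V^2(\hat f)\gtrsim m^{-\frac\beta{\beta+P_*}}.$$

*(ii) If $\gamma\ge1$, then under (2.3)–(2.5) the estimator $\tilde f$ defined by (5.13) satisfies*
$$E\,d_V^2(\tilde f)=O\big(m^{-\frac\beta{\beta+P_*}}\log^5m\big).$$

*Consequently, for $\gamma\ge1$, algorithm (1.1) attains the minimax exponent if and only if $\beta=1$ or $p\ge p_0$.*

## 4. Further discussions

- **Comparison with (1.3).** Let $|y|\le M$ and let $V$ be any admissible loss. Then $\Phi(\lambda,r)\lesssim r^p/\sqrt m$. If $\lambda m\ge C\log^3m\log(4/\delta)$, we may take $R^2=2C_0r^2\log m\log(4/\delta)$ in (3.4). With confidence $1-\delta$ this gives
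$$d_V^2(f_{\mathbf z,\lambda})\lesssim\big[D(\lambda)+\lambda+(\lambda^pm)^{-\frac1{2-p}}\big]\log m\,\log\frac4\delta.$$
The choice $\lambda=m^{-1/(1+\beta)}$ already improves the exponent of (1.3) for every $s$.

- **Comparison with the related literature.** Some special cases of the upper exponent are known. The case $P=1$ is the stability rate. For least squares with bounded outputs, the exponent $\beta/\max\{1,\beta+p\}$ appears in [4, 17]. For bounded outputs and a Lipschitz loss such as $V_3$, Theorem 7.23 of [16] gives the exponent $\min\{\frac\beta{\beta+p},\frac{2\beta}{1+\beta}\}$ for the clipped estimator. These works use capacity conditions weaker than (2.4). To our knowledge the threshold $p_0$, the general formula (3.6) with its lower bound, the optimality of $\gamma=1$ and the exponent $P_*$ are new.

- **On the comparison inequality.** Theorem 3.1 cannot be obtained by bounding the excess risk and applying (2.2). Take $\lambda_*=m^{-2/(1+\beta)}$ in Step 1 of the proof of Theorem 3.2. It shows that the excess risk of (1.1) can be $\gtrsim m^{-2\beta/(1+\beta)}$ for all $\lambda$, with probability at least $1/4$. The rate (3.7) is polynomially faster whenever $P<(1-\beta)/2$.

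- **On the methods.** The symmetrization with a negative term in Lemma 5.2 follows Liang, Rakhlin and Sridharan [9]. Lemma 5.1 adapts clipping [16] to a level depending on the observation, and is used only in the analysis. The stopping time argument for (3.5) is that of Hoffmann-Jørgensen (Chapter 6 of [8]). The estimator (5.13) follows the min–max principle of [1, 2]. Rare points of high leverage and flat parts of a smooth loss were used for other lower bounds in [20] and [15], respectively.

- **On what remains open.** We have not optimized the logarithms, and the choice of $\lambda$ uses the exponents. We do not claim that (3.8) is sharp when $P'>P$. For $\gamma<1$ the minimax exponent is determined only when $P=P_*$.

## 5. Proofs

We write $f^*=f_\rho^V$. For $z=(x,y)$ put $\xi=y-f^*(x)$ and $\zeta=V'(\xi)$, so that $E(\zeta|x)=0$. Define
$$B_z(t)=V(\xi-t)-V(\xi)+\zeta t\ge0,\qquad\Gamma_z(t)=\zeta t-\tfrac78B_z(t),$$
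$$\Psi_f(z)=|V'(y-f(x))-V'(y-f_\lambda(x))|.$$
By (2.2),
$$d_V^2(f)\le2\int_Z\Psi_f^2\,d\rho+4cD(\lambda).\tag{5.1}$$
The suprema below are measurable because $H_K$ is separable.

### 5.1. Lemmas

In Lemmas 5.1–5.4, $V$ is admissible, (2.3) and (2.4) hold, and (2.6) holds if $q<\infty$.

**Lemma 5.1.** *There are a constant $T_0$ and a function $T=T(z)\ge\max\{1,2|\xi|\}$ with $\|T\|_{L^q(\rho)}\le T_0/2$ such that, for every real $t$,*
$$\Gamma_z(t)\le\Gamma_z([t]_T),\qquad E\big(\zeta[t]_T-\tfrac34B_z([t]_T)\,\big|\,x\big)\le0.\tag{5.2}$$

*Proof.* Let $h=1+E(y^2|x)^{1/2}$. Then $\|h\|_{L^q}\le1+M$. Also $\mu(h)\lesssim V'(h)$, by (2.6) if $q<\infty$ and by the boundedness of $h$ if $q=\infty$.

For every $u$ we have $V(u)\le uV'(u)\le|u|(1+|u|/h)\mu(h)$. Hence, for a random variable $u$,
$$E(u^2|x)\lesssim h^2\quad\Longrightarrow\quad E(uV'(u)|x)\lesssim hV'(h).\tag{5.3}$$
Given $x$, the event $|y|\le2h$ has probability at least $3/4$. So if $|u|\ge Ah$ with $A\ge3$, where $u$ may depend on $y$, then
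$$E(V(y-u)|x)\ge\tfrac34V((A-2)h)\ge\tfrac34(A-3)hV'(h).\tag{5.4}$$
Since $E(V(y-f^*(x))|x)\le E(V(y)|x)$, these two bounds give $|f^*|\le A_0h$ for a constant $A_0\ge1$. Put $T=A(h+|y|)$ and $T_0=2A(1+2M)$, with a large constant $A\ge2A_0$.

We have $\Gamma_z'(t)=\frac18\zeta-\frac78V'(t-\xi)$. This is nonpositive for $t\ge2|\xi|$ and nonnegative for $t\le-2|\xi|$, which proves the first inequality.

If $|t|\le Ah$, then $[t]_T=t$, and the second inequality follows from $E(\zeta|x)=0$. Otherwise $u=[t]_T$ satisfies $|u|\ge Ah$. Convexity gives $V(u-\xi)\ge V(\xi)+\zeta(u-2\xi)$ and $V(\xi)\le\zeta\xi$. Therefore
$$\zeta u-\tfrac34B_z(u)=\tfrac14\zeta u-\tfrac34V(\xi-u)+\tfrac34V(\xi)\le\zeta\xi-\tfrac12V(\xi-u).$$
Apply (5.3) to $\xi$ and (5.4) to $f^*(x)+u$. The conditional mean of the right side is at most $\big(C-\frac38(A-A_0-3)\big)hV'(h)$, which is negative for large $A$. ∎

Let $\Phi_*$ be defined as in (3.1), with $\min\{1,\Delta_j\}$ in place of $\Delta_j$.

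**Lemma 5.2.** *Let $s<2$. Suppose either that $U=T$ and $\Phi(\lambda,r)\le\lambda r^2$, or that $U=1$ and $\Phi_*(\lambda,r)\le\lambda r^2$. Fix a measurable function $g$ and put $t_f(z)=[f(x)-g(x)]_U$. Let $\phi_z,\omega_z$ be continuous functions on $[-U,U]$ such that*

*(a) $\phi_z(0)=0$ and $\phi_z$ has Lipschitz constant $O(\mu(T))$;*

*(b) $\kappa(2T)t^2\lesssim\omega_z(t)\lesssim T^2$;*

*(c) $E[\phi_z(t_f)+\omega_z(t_f)]\le0$ for all $f\in H_K$.*

*Then, for $1\le n\le m$,*
$$E\sup_{f\in H_K}\Big[\sum_{i=1}^n(\phi_{z_i}-\omega_{z_i})(t_f(z_i))-\frac{n\lambda}2\|f\|_K^2\Big]\lesssim m\lambda r^2.$$

*Proof.* Write $\phi_i(f),\omega_i(f)$ for the summands, and put $u_*=m\lambda r^2$.

*Symmetrization.* Let primes refer to an independent copy of the sample. By (c),
$$\phi_i-\omega_i\le E'[\phi_i-\phi_i'-\omega_i-\omega_i'].$$
Exchanging $z_i$ and $z_i'$ changes the sign of $\phi_i-\phi_i'$ and preserves $\omega_i+\omega_i'$. Hence the expectation in the lemma is at most
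$$2E\sup_f\Big[\sum_i\varepsilon_i\phi_i(f)-\Omega(f)\Big],\qquad\Omega(f)=\sum_i\omega_i(f)+\frac{n\lambda}4\|f\|_K^2,$$
where the $\varepsilon_i$ are independent random signs.

*Grouping.* Let $I_0=\{i:T(z_i)\le T_0\}$ and $I_j=\{i:2^{j-1}T_0<T(z_i)\le2^jT_0\}$ for $j\ge1$. Markov's inequality gives $E|I_j|\le nw_j$. So $\varrho_j=\max\{1,|I_j|/(nw_j)\}$ has mean at most 2.

Let $\Phi_j$ be the $j$-th term of $\Phi$ or $\Phi_*$. If the minimum defining $\Phi_j$ equals $2^jw_j$, then (a) gives $E\sup_f\sum_{i\in I_j}|\phi_i(f)|\lesssim m\Phi_j$. These groups contribute $O(u_*)$ in total. Let $J$ be the set of the remaining indices and put
$$S(f)=\sum_{j\in J}\sum_{i\in I_j}\varepsilon_i\phi_i(f).$$

*Chaining.* Condition on the sample. Let $u\ge u_*$ and $H_j=(\varrho_jmw_ju/u_*)^{1/2}$. If $\Omega(f)\le u$, then
$$|I_j|^{1/2}\|f\|_K\le2H_jr,\qquad\sum_{i\in I_j}t_f(z_i)^2\lesssim\frac u{\kappa_j}\le H_j^2\frac{\lambda r^2}{\kappa_jw_j}.$$
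Moreover $|I_j|^{1/2}\le H_j$, and $|t_f(z_i)|\le U\lesssim2^j$ for $i\in I_j$. Consider the set
$$\{(t_f(z_i))_{i\in I_j}:\Omega(f)\le u\}.$$
Its Euclidean diameter is $O(H_j\Delta_j)$, and is $O(H_j\min\{1,\Delta_j\})$ if $U=1$. By (2.4), the logarithm of its Euclidean covering number at radius $\eta$ is $O((H_jr/\eta)^s)$.

By (a) and Proposition 6.1, for $j\in J$ the oscillation of $\sum_{i\in I_j}\varepsilon_i\phi_i$ on $\{\Omega\le u\}$ has $L^4$ norm $O\big(m\Phi_j\sqrt{\varrho_ju/u_*}\big)$. Hence the oscillation $O_u$ of $S$ on this set, taken to be zero if the set is empty, satisfies
$$\|O_u\|_{L^4}\lesssim Q\sqrt{u/u_*},\qquad Q=m\sum_{j\in J}\sqrt{\varrho_j}\,\Phi_j.$$
Minkowski's inequality gives $EQ^2\le2u_*^2$.

*Peeling.* Put $u_0=\max\{u_*,Q^2/u_*\}$, so that $\|O_u\|_{L^4}\lesssim\sqrt{uu_0}$ for $u\ge u_0$. Choose $f_0$, independently of the signs, with $\Omega(f_0)\le\inf\Omega+u_0$. Splitting according to the dyadic size of $\Omega(f)$ gives
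$$\sup_f[S(f)-S(f_0)-\Omega(f)]\le O_{2u_0}+\sum_{l\ge0}\big(O_{2^{l+2}u_0}-2^lu_0\big)_+.$$
Since $(x-v)_+\le x^4/v^3$ for $x,v>0$, the $l$-th term has conditional mean $O(2^{-l}u_0)$. Also $S(f_0)$ has conditional mean zero. The lemma follows from $Eu_0\le3u_*$. ∎

Define
$$W_z(f)=V(y-f_\lambda(x))-V(y-f(x))+\frac{\Psi_f(z)^2}{32c}+\frac\lambda2\big(\|f_\lambda\|_K^2-\|f\|_K^2\big).$$

**Lemma 5.3.** *If (3.2) holds, then for $1\le n\le m$,*
$$E\sup_{f\in H_K}\sum_{i=1}^nW_{z_i}(f)\lesssim m\lambda r^2.$$

*Proof.* Put $t=f(x)-f^*(x)$ and $t_\lambda=f_\lambda(x)-f^*(x)$. By (2.1), $\Psi_f^2\le4c(B_z(t)+B_z(t_\lambda))$. Hence
$$W_z(f)\le\Gamma_z(t)-\frac\lambda2\|f\|_K^2+\Big[\frac98B_z(t_\lambda)-\zeta t_\lambda+\frac\lambda2\|f_\lambda\|_K^2\Big].$$
The bracket does not depend on $f$ and has mean at most $\frac98D(\lambda)$.

If $s<2$, apply Lemma 5.2 with $U=T$, $g=f^*$, $\phi_z(t)=\zeta t-\frac{13}{16}B_z(t)$ and $\omega_z=\frac1{16}B_z$. On $[-T,T]$ we have $|\phi_z'|\le2\mu(T)$ and $\frac12\kappa(2T)t^2\le B_z(t)\le\frac c2t^2$. Condition (c) and the bound $\Gamma_z(t)\le(\phi_z-\omega_z)([t]_T)$ are the two parts of (5.2).

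If $s\ge2$, use $\Gamma_z(t)\le\zeta t$ and
$$E\sup_f\Big[\sum_{i=1}^n\zeta_i(f-f^*)(x_i)-\frac{n\lambda}2\|f\|_K^2\Big]=\frac{E\|\sum_i\zeta_iK(x_i,\cdot)\|_K^2}{2n\lambda}\lesssim\frac1\lambda.$$
In this case (3.2) gives $1/\lambda\le m\lambda r^2$. ∎

**Lemma 5.4.** *Let $r,t\ge1$. With confidence $1-e^{-t}$, every $f\in f_\lambda+\mathcal B_r$ satisfies*
$$\int_Z\Psi_f^2\,d\rho\le72\int_Z\Psi_f^2\,d\rho_{\mathbf z}+\frac{Ct\,\Theta(r)}m.$$

*Proof.* For $s\ge2$, apply Proposition 6.2 with $B=ckr$ to the functions $V'(y-f(x))-V'(y-f_\lambda(x))$. Its hypothesis follows from the contraction principle (Theorem 4.12 of [8]).

Let $s<2$ and $u_l=\mu(2^{-l}kr)$. Then $\Psi_f\le u_0$, $u_l\downarrow0$ and $u_l\le2u_{l+1}$. Let $\mathcal G_l$ be a minimal $2^{-l}kr$-net of $f_\lambda+\mathcal B_r$ in $C(X)$, and put
$$v_l=t+l+1+\log|\mathcal G_l|\lesssim t2^{ls}.$$
For a fixed set $A$, Chernoff's bound gives $\mathrm{Prob}\{\rho_{\mathbf z}(A)<\rho(A)/2\}\le e^{-m\rho(A)/8}$. Hence $\rho(A)\le2\rho_{\mathbf z}(A)+8v_l/m$ with confidence $1-e^{-v_l}$. With confidence $1-e^{-t}$, this holds for all $l$ and all sets $A=\{\Psi_g>2u_l\}$, $g\in\mathcal G_l$.

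If $g\in\mathcal G_l$ is nearest to $f$, then $|\Psi_f-\Psi_g|\le u_l$. It follows that
$$\rho\{\Psi_f>3u_l\}\le2\rho_{\mathbf z}\{\Psi_f>u_l\}+8v_l/m.\tag{5.5}$$
Put $e_l=u_l^2-u_{l+1}^2$. Telescoping gives
$$\frac{\Psi_f^2}{36}\le\sum_le_l1_{\{\Psi_f>6u_{l+1}\}}\le\sum_le_l1_{\{\Psi_f>3u_l\}},\qquad\sum_le_l1_{\{\Psi_f>u_l\}}\le\Psi_f^2.$$
Multiply (5.5) by $e_l$, sum over $l$, and use $\sum_lu_l^2v_l\lesssim t\Theta(r)$. ∎

**Lemma 5.5.** *Let $V\in\mathcal V_\gamma$ with $(q,\gamma)\ne(2,0)$, and assume (2.5). Let $0<\lambda\le1$ and $r_0=\lambda^{(\beta-1)/2}$.*

*(i) If $m\ge\lambda^{-\beta-P}$, then (3.2) holds with $r=Cr_0\log^2m$. If also $p>p_0$, it holds with $r=Cr_0$.*

*(ii) If $\gamma\ge1$, $s<2$ and $m\ge\lambda^{-\beta-P_*}$, then $D(\lambda)+\Phi_*(\lambda,r)\le\lambda r^2$ for $r=Cr_0\log^2m$.*

*Proof.* We have $\lambda r_0^2=\lambda^\beta$, and $\Phi/r$ and $\Phi_*/r$ are nonincreasing in $r$. So it suffices to bound $\Phi(\lambda,r_0)$ or $\Phi_*(\lambda,r_0)$ by $O(\lambda^\beta\log^2m)$, and by $O(\lambda^\beta)$ if $p>p_0$.

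If $s\ge2$, then $P=1$ and $r_0/\sqrt m\le\lambda^\beta$. If $s<2$ and $q=\infty$, the only term is $O((\lambda^{\beta-p}/m)^{1/2})=O(\lambda^\beta)$.

Let $s<2$ and $q<\infty$. For $h\ge1$ put
$$\Delta(h)=(\lambda^\beta h^{q+\gamma})^{1/2},\qquad G(h,\Delta)=h^{a-q/2}m^{-1/2}r_0^p\Delta^{1-p}.$$
With $h=2^j$, the $j$-th term of $\Phi(\lambda,r_0)$ is at most
$$C(j+1)\min\big\{h^{1+a-q},\ G(h,\Delta(h)),\ G(h,r_0),\ G(h,h)\big\}.$$
Direct computation gives
$$G(h,\Delta(h))^2=\lambda^{\beta-p}h^{(q+\gamma)(p_0-p)}/m.\tag{5.6}$$
If $p>p_0$, this decays geometrically in $j$, and the sum is $O(\lambda^\beta)$.

In general put $h_*=\lambda^{-\theta/(q+\gamma)}$. By (5.6), $G(h,\Delta(h))\le\lambda^\beta$ for $1\le h\le h_*$. By the definition of $\theta$,
$$\Delta(h_*)=\min\{r_0,h_*\}=\begin{cases}r_0,&\theta=1,\\h_*,&\theta<1.\end{cases}\tag{5.7}$$
For $h>h_*$ we use

- $G(h,r_0)$ if $\theta=1$;
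- $G(h,h)$ if $\theta<1$ and $\gamma\ge1$;
- $h^{1+a-q}=h^{2-\gamma-q}$ if $\theta<1$ and $\gamma<1$.

Each is a multiple of a negative power of $h$, and by (5.7) is at most $\lambda^\beta$ at $h_*$. Since $\log h_*\lesssim\log m$, summation proves (i).

For (ii) take $h_*=\lambda^{-\beta/(q+\gamma)}$. Then $\Delta(h_*)=1$, and we use $G(h,1)$ for $h>h_*$. ∎

The next lemma is the known stability bound ([13, 21]). We need it only for $(q,\gamma)=(2,0)$.

**Lemma 5.6.** *If $V$ is admissible, (2.3) holds and $\lambda m\ge1$, then $E\,d_V^2(f_{\mathbf z,\lambda})\lesssim D(\lambda)+1/(\lambda m)$.*

*Proof.* Let $f=f_{\mathbf z,\lambda}$, and let $g$ be the solution after $z_1$ is replaced by an independent copy $z_1'$. Put $e=V'(y_1-f(x_1))$ and $e'=V'(y_1'-g(x_1'))$.

The part common to the two objectives is $2\lambda$-strongly convex. Its gradients at $f$ and $g$ are $eK(x_1,\cdot)/m$ and $e'K(x_1',\cdot)/m$. Hence $\|f-g\|_K\le k(|e|+|e'|)/(2\lambda m)$. By (2.1) and symmetry,
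$$Ee'^2=Ee^2\le2cEV(y_1-f(x_1))\le2c\,\mathcal E(0).$$
Since $V'$ is Lipschitz, it follows that
$$E\,\mathcal E(f)=EV(y_1-g(x_1))\le EV(y_1-f(x_1))+\frac C{\lambda m}\le\mathcal E(f^*)+D(\lambda)+\frac C{\lambda m}.$$
Now use (2.2). ∎

We now construct the kernel for the lower bounds. Let $0<s<2$ and $\alpha=2/s-1$. For $n\ge1$, let $\psi_n$ be the tent function supported on $[2^{-n},2^{1-n}]$ with height $n^{-\alpha/2}$. Put $\psi_0=(2\psi_1-1)_+$ and
$$K(x,x')=\sum_{n\ge0}\psi_n(x)\psi_n(x'),\qquad x,x'\in[0,1].\tag{5.8}$$
The series converges uniformly. The space $H_K$ consists of the functions $f=\sum a_n\psi_n$, whose coefficients are unique, with $\|f\|_K^2=\sum a_n^2<\infty$. The following estimate is essentially Carl's bound for diagonal operators [3].

**Lemma 5.7.** *The kernel (5.8) satisfies (2.4).*

*Proof.* By scaling, let $\|f\|_K\le1$. Round each $a_n\|\psi_n\|_\infty$ towards zero to a multiple $l_n\eta$ of $\eta$. This changes $f$ by at most $2\eta$ in $C[0,1]$, and $l_0^2+\sum_{n\ge1}n^\alpha l_n^2\le\eta^{-2}$.

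For $\eta>1$ only the zero vector occurs. For $\eta\le1$ put $\vartheta(u)=\sum_{l\in\mathbb Z}e^{-ul^2}$. For any $t>0$ there are at most $e^{t/\eta^2}\prod_{n\ge1}\vartheta(tn^\alpha)$ possible vectors $(l_n)_{n\ge1}$. The logarithm of this number is at most
$$t\eta^{-2}+t^{-1/\alpha}\int_0^\infty\log\vartheta(u^\alpha)\,du.$$
The integral is finite, so $t=\eta^{\alpha s}$ gives $O(\eta^{-s})$. Finally, $l_0$ takes at most $1+2/\eta$ values. ∎

### 5.2. Proof of the results

**Proof of Proposition 3.1.** By (3.2), $\|f_\lambda\|_K\le r$. If the objective in (1.1) is no larger at $f$ than at $f_\lambda$, then
$$\frac1{32c}\int_Z\Psi_f^2\,d\rho_{\mathbf z}+\frac\lambda2\big(\|f\|_K^2-r^2\big)\le\frac1m\sum_{i=1}^mW_{z_i}(f).\tag{5.9}$$

*Proof of (3.3).* Put $\hat f=f_{\mathbf z,\lambda}$ and $\hat r=\|\hat f-f_\lambda\|_K$. By (5.9) and Lemma 5.3,
$$E\int_Z\Psi_{\hat f}^2\,d\rho_{\mathbf z}\lesssim\lambda r^2,\qquad E\hat r^2\lesssim r^2.$$
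By (2.3) and (2.6), $V(y)$ has bounded $L^\nu$ norm for some $1<\nu<\infty$. Comparing both $\hat f$ and $f_\lambda$ with the zero function gives $\|\hat r^2\|_{L^\nu}\lesssim1/\lambda$.

Let $\Lambda=(m/\lambda)^{\nu/(\nu-1)}$. Apply Lemma 5.4 with $t=2\log\Lambda$ to the radii $2^ir$, $0\le i\le\lceil\log_2\Lambda\rceil$. Outside an event $F$ of probability $O(1/\Lambda)$, all these estimates hold and $\hat r\le\Lambda r$. Since $\Theta(2r)\le4\Theta(r)$, outside $F$ we have
$$\int_Z\Psi_{\hat f}^2\,d\rho\lesssim\int_Z\Psi_{\hat f}^2\,d\rho_{\mathbf z}+\Big(1+\frac{\hat r^2}{r^2}\Big)\frac{\Theta(r)}m\log\frac m\lambda.$$
On $F$ we use $\Psi_{\hat f}\le ck\hat r$. Hölder's inequality gives $E(\hat r^21_F)\lesssim1/m\lesssim\Theta(r)/m$. Taking expectations and using (5.1) proves (3.3).

*Proof of (3.5).* Put
$$S_{l,n}=\sup_{f\in\mathcal B_R}\sum_{l<i\le n}W_{z_i}(f).$$
For large $C_0$, (3.4) gives $R\ge2r$. Thus $f_\lambda\in\mathcal B_R$ and $S_{l,n}\ge0$.

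As a supremum of sample means, $S_{0,n}/n$ is a reverse submartingale. Apply Doob's inequality and Lemma 5.3 on each dyadic range of $n$. For $v=Cm\lambda r^2\log m$ with a large $C$, this gives
$$\mathrm{Prob}\Big\{\max_{n\le m}S_{0,n}>v\Big\}\le\sum_{2^l\le m}\frac{2ES_{0,2^l}}v\le e^{-1}.$$
Let $n_0=0$, and let $n_{j+1}$ be the first $n>n_j$ with $S_{n_j,n}>v$. The observations after a stopping time are again i.i.d. and independent of the past. Hence $\mathrm{Prob}\{n_J\le m\}\le e^{-J}\le\delta/4$ for $J=\lceil\log(4/\delta)\rceil$. If $n_J>m$, splitting the sum at the times $n_j$ gives
$$S_{0,m}\le J\Big(v+\max_{i\le m}\sup_{f\in\mathcal B_R}W_{z_i}(f)\Big).$$

With confidence $1-\delta/4$, all $|y_i|$ are at most $M(4m/\delta)^{1/q}$. The last maximum is then $O\big(R\mu(R+(m/\delta)^{1/q})+\lambda r^2\big)$. So, for large $C_0$, (3.4) yields $S_{0,m}\le m\lambda R^2/4$.

Suppose that $\|\hat f\|_K>R$. By convexity, (5.9) applies to the point of norm $R$ on the segment from $f_\lambda$ to $\hat f$. It gives $\frac38\lambda R^2\le\frac14\lambda R^2$, a contradiction. Thus $\hat f\in\mathcal B_R$, and (5.9) gives $\int\Psi_{\hat f}^2d\rho_{\mathbf z}\lesssim\lambda R^2$. Lemma 5.4, with radius $2R$ and $t=\log(4/\delta)$, and (5.1) complete the proof. ∎

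**Proof of Theorem 3.1.** If $(q,\gamma)=(2,0)$, then $P=1$ and Lemma 5.6 applies. Otherwise take $r$ from Lemma 5.5(i).

If $s\ge2$, then $P=1$, $r\sim r_0$ and $\log^4m\lesssim\lambda m$. So (3.3) is $O(\lambda^\beta)$.

If $s<2$, we split the series for $\Theta$ at $2^{-l}r=1$ and obtain
$$\Theta(r)\lesssim r^{2\max\{p,a\}}\log(2r),\qquad\text{and}\qquad\Theta(r)\lesssim r^s\ \text{ if }\gamma\ge1.\tag{5.10}$$
Since $(1-\beta)\max\{p,a\}\le P$, we have $r_0^{2\max\{p,a\}}/m\le\lambda^\beta$. Hence (3.3) is $O(\lambda^\beta\log^6m)$.

If moreover $p>\max\{p_0,a(1-\beta)\}$, then $r\sim r_0$ and $(1-\beta)\max\{p,a\}<P$. The second term of (3.3) is then $o(\lambda^\beta)$, so no logarithm remains.

For (3.8), note that $m\ge\lambda^{-\beta-P}$ and $\lambda r_0m\ge1$. Put $L=\log(m/\delta)$ and $R=C'L^3r_0$. Since $\mu(t)\lesssim\log(2+t)$, condition (3.4) holds for a large constant $C'$. Also $\Theta(R)/m\lesssim\lambda R^2$, by (5.10) if $s<2$ and by $\log^3m\lesssim\lambda m$ if $s\ge2$. Thus (3.5) is $O(L^7\lambda^\beta)$. ∎

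**Proof of Theorem 3.2.** We use the kernel (5.8). In part (ii), all exponents are computed with $\gamma=1$ and $a=0$. Put
$$\lambda_*=m^{-1/(\beta+P)},\qquad\epsilon=\lambda_*^\beta,\qquad r_0=\lambda_*^{(\beta-1)/2}.$$
Our distributions have finitely many atoms. Any mass not specified is placed at $(x,y)=(0,0)$; every $f\in H_K$ vanishes at $x=0$.

*Step 1. Large $\lambda$ and a rare point.* Choose $x_A,x_B$ with $\psi_1(x_A)=1/(2r_0)$ and $\psi_1(x_B)=1$. Give mass $\epsilon$ to $(x_A,1)$ and mass $1/m$ to $(x_B,0)$.

The function $f^*=2r_0(\psi_1-\psi_0)$ minimizes $\mathcal E$. Testing $0$ and $f^*$ gives, for all $\lambda>0$,
$$D(\lambda)\lesssim\min\{\epsilon,\lambda r_0^2\}\le\epsilon^{1-\beta}(\lambda r_0^2)^\beta=\lambda^\beta.\tag{5.11}$$

With probability at least $1/4$, the point $x_B$ is not sampled. Then the coefficient of $\psi_0$ in $f_{\mathbf z,\lambda}$ vanishes. If $x_A$ occurs $m_A$ times, the value $u=f_{\mathbf z,\lambda}(x_A)$ minimizes
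$$\frac{m_A}mV(1-u)+4\lambda r_0^2u^2.$$
So for each $\lambda$ one of the following holds.

(A) $u\le1/2$, and therefore $d_V^2(f_{\mathbf z,\lambda})\ge\epsilon V'(1/2)^2$.

(B) $u>1/2$, and therefore $f_{\mathbf z,\lambda}(x_B)>r_0$ and $4\lambda r_0^2\le V'(1/2)m_A/m$.

In case (B), $d_V^2(f_{\mathbf z,\lambda})\ge V'(r_0)^2/m$. If $P=a(1-\beta)$, this is $\gtrsim r_0^{2a}/m=\epsilon$, and (3.9) follows.

*Step 2. Noisy points.* Now let $P=p+\theta(p_0-p)_+$. Keep the atom at $x_A$ and remove the one at $x_B$.

If $p\ge p_0$, put $h=w=1$. Otherwise put $h=\lambda_*^{-\theta/(q+\gamma)}$ and $w=h^{-q}$. Define
$$\Delta=(\epsilon h^\gamma/w)^{1/2},\qquad N=\lfloor(r_0/\Delta)^s\rfloor,\qquad\sigma=(2N)^{-\alpha/2},\qquad\nu=\frac{mw}{4N}.$$
By (5.7), $\sqrt\epsilon\le\Delta\le\min\{r_0,h\}$. Direct computation gives $m\epsilon=(r_0/\Delta)^sh^{2a+\gamma}$. Since $a+\gamma\ge1$, we get
$$\nu\ge\frac14,\qquad\sqrt\nu\sim\frac{h^{a+\gamma}}\Delta,\qquad\frac{m\epsilon}{N\Delta}\sim h^a\sqrt\nu,\qquad\frac{N\Delta^2}{\sigma^2}\lesssim r_0^2.\tag{5.12}$$

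Let $L=1$ in part (i) and $L=\log m$ in part (ii). Put $\eta=\eta_0/L$ with a small constant $\eta_0\le1/4$, and $v=\eta\Delta$. For $b_1\in[h,2h]$ write
$$\tau=\tfrac12[V'(b_1+v)+V'(b_1-v)],\qquad\chi=\tfrac12[V'(b_1+v)-V'(b_1-v)].$$
We can choose $b_1$ so that, with constants independent of $\eta_0$,
$$\tau\gtrsim h^a,\qquad\chi\lesssim L\,\tau\,v\,h^{-a-\gamma}.$$
In part (i), take $b_1=h$. In part (ii), $\log V'$ increases by at most $\log(2ch/V'(1))\lesssim\log m$ on $[h,2h]$. This interval contains at least $h/(4v)$ nonoverlapping intervals of length $2v$. On one of them the increase is $O(Lv/h)$, and we let $b_1$ be its midpoint. Then $\chi/\tau$ is at most half of this increase, and $\tau\ge V'(1)$.

Fix $b_0\in(0,1)$ at which $V''(b_0)$ exists and is positive, and put $\iota=\sqrt\epsilon/(2\Delta)$. For $N<n\le2N$, choose points $t_n,t_n'$ with $\psi_n(t_n)=\sigma$ and $\psi_n(t_n')=\iota\sigma$.

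- The point $t_n$ has mass $w/(4N)$ and equally likely outputs $\pm b_1$.
- The point $t_n'$ has mass $1/(4N)$ and equally likely outputs $\pm b_0$.

Then $\|y\|_{L^q}\le2$. By symmetry, $f^*$ is still a minimizer and (5.11) still holds.

*Step 3. Small $\lambda$.* Problem (1.1) separates into one problem for each coefficient. Fix $n$. Let $m_1,m_2$ be the numbers of observations at $t_n,t_n'$, and let $S,S'$ be the sums of the signs of their outputs. The value $f_{\mathbf z,\lambda}(t_n)$ minimizes
$$F(u)=\sum_{x_i=t_n}V(y_i-u)+\sum_{x_i=t_n'}V(y_i-\iota u)+\frac{m\lambda u^2}{\sigma^2},$$
and
$$F'(v)\le-S\tau+m_1\chi-\iota S'V'(b_0)+cm_2\iota^2v+\frac{2m\lambda v}{\sigma^2}.$$

Let $\mathcal A_n$ be the event that $S\ge\sqrt{\nu/2}$, $S'\ge0$, and each of $m_1,m_2,m_A$ is at most 1000 times its mean. We have $ES^2=\nu$ and $ES^4\le\nu+3\nu^2\le7\nu^2$. The Paley–Zygmund inequality gives $\mathrm{Prob}\{S^2\ge\nu/2\}\ge1/28$. Given the inputs, $S$ and $S'$ are independent and symmetric. Hence
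$$\mathrm{Prob}(\mathcal A_n)\ge\frac1{112}-\frac3{1000}>\frac1{200}.$$

On $\mathcal A_n$, case (B) implies $\lambda\lesssim\lambda_*$. By (5.12) and $\lambda_*r_0^2=\epsilon$, we then have
$$F'(v)\le-\tau\sqrt{\nu/2}+C\eta L\tau\sqrt\nu+C\eta\frac{m\epsilon}{N\Delta}<0$$
if $\eta_0$ is small. Thus $f_{\mathbf z,\lambda}(t_n')>\iota v=\eta\sqrt\epsilon/2$. Since $V'$ is monotone and $V''(b_0)>0$, the atom $(t_n',b_0)$ contributes $\gtrsim\eta^2\epsilon/N$ to (1.2).

Together with case (A), this gives
$$\inf_{\lambda>0}d_V^2(f_{\mathbf z,\lambda})\gtrsim\frac{\eta^2\epsilon}N\sum_{N<n\le2N}1_{\mathcal A_n}.$$
Taking expectations proves (3.9) and (3.10). ∎

**Proof of Theorem 3.3.** (i) Define $\lambda_*,\epsilon,r_0$ and the parameters of Step 2 with $P_*$ in place of $P$ and $\beta$ in place of $\theta$. Then $\Delta\le1$, and (5.12) still holds. Take $L=1$ and $b_1=h$, and put
$$\pi_0=\frac{h^{-\gamma}}2,\qquad\varrho=\frac1\tau\Big(\chi+\frac{\pi_0V'(v)}{1-\pi_0}\Big)\lesssim\frac\eta{\sqrt\nu}.$$
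For small $\eta$ we have $\varrho\le1/2$.

For a vector $e=(e_n)_{N<n\le2N}$ of signs, let $\rho_e$ give mass $w/(4N)$ to each $t_n$ and the rest to $(0,0)$. At $t_n$, the output is $0$ with probability $\pi_0$, and $\pm h$ with probabilities $(1-\pi_0)(1\pm e_n\varrho)/2$. Clearly (2.3) holds.

The choice of $\varrho$ gives $E(V'(y-e_nv)\,|\,x=t_n)=0$. So $f^*=\sum_ne_nv\psi_n/\sigma$ is a minimizer, and $\|f^*\|_K^2\lesssim r_0^2$. The conditional risk at $t_n$ has second derivative $O(h^{-\gamma})$ on $[-v,v]$. Hence $\mathcal E(0)-\mathcal E(f^*)\lesssim wh^{-\gamma}v^2\le\epsilon$, and (5.11) holds.

If two sign vectors differ in one coordinate, the Kullback–Leibler divergence between the laws of the samples is $O(\nu\varrho^2)=O(\eta^2)$. This is at most $1/2$ for small $\eta$. By Proposition 6.3, for some $e$ the expected number of indices with $e_n\hat f(t_n)\le0$ is at least $N/4$. For each such index, the atom $(t_n,0)$ contributes at least
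$$\frac w{4N}\,\pi_0V'(v)^2\gtrsim\frac{\eta^2\epsilon}N$$
to (1.2). This proves (i).

(ii) Let $\lambda=m^{-1/(\beta+P_*)}$ and take $r$ from Lemma 5.5(ii), so that $f_\lambda\in\mathcal B_r$. Define the antisymmetric statistic
$$\mathcal T(f,g)=\frac1m\sum_{i=1}^m\big[V'(y_i-f(x_i))+V'(y_i-g(x_i))\big]\,[g(x_i)-f(x_i)]_1.$$
Choose $\tilde f\in\mathcal B_r$ with
$$\sup_{g\in\mathcal B_r}\mathcal T(\tilde f,g)\le\inf_{f\in\mathcal B_r}\sup_{g\in\mathcal B_r}\mathcal T(f,g)+\frac1m.\tag{5.13}$$
Since $\mathcal T$ is Lipschitz on $\mathcal B_r\times\mathcal B_r$, a measurable choice can be made from a countable dense subset.

Fix $z$. Put $u=f(x)$, $v=f_\lambda(x)$, $t=[u-v]_1$ and $F(\cdot)=B_z(\cdot-f^*(x))$. Then $F$ is nonnegative and convex, with $F'(\cdot)=\zeta-V'(y-\cdot)$. Let
$$Q_f=(F'(u)-F'(v))\,t=\Psi_f|t|.$$
The summand of $\mathcal T(f,f_\lambda)$ at $z$ equals $Q_f+2F'(v)t-2\zeta t$. We bound it from below in two steps.

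First, on $[v-1,v+1]$ we have $F''\sim(1+|y-v|)^{-\gamma}$. Hence $Q_f\gtrsim(1+|y-v|)^{-\gamma}t^2$, and for $0<\eta\le1$,
$$0\le F(v+\eta t)\le F(v)+\eta tF'(v)+C\eta^2Q_f.$$
A small constant $\eta$ gives $2F'(v)t\ge-CF(v)-Q_f/2$.

Second, $T^{-\gamma}t^2\lesssim Q_f+F(v)$. Indeed, if $|v-f^*(x)|\le T$, then $1+|y-v|\le3T$ and the lower bound for $Q_f$ applies. Otherwise $F(v)\ge\frac12\kappa(2T)T^2$.

Put $\omega_z(t)=\eta'T^{-\gamma}t^2$ with a small constant $\eta'$, and $\phi_z(t)=\zeta t-\omega_z(t)$. By the two steps, the summand is at least
$$\tfrac14Q_f-CF(v)-2(\phi_z-\omega_z)(t).$$
Lemma 5.2 applies with $U=1$ and $g=f_\lambda$, because $E(\zeta t_f)=0$. Also $EF(v)\le D(\lambda)$. Hence there is a random variable $A$ with $EA\lesssim\lambda r^2$ such that
$$\mathcal T(f,f_\lambda)\ge\frac14\int_ZQ_f\,d\rho_{\mathbf z}-A\qquad\text{for all }f\in\mathcal B_r.$$

By antisymmetry, $\sup_{g\in\mathcal B_r}\mathcal T(f_\lambda,g)\le A$. Then (5.13) gives $\mathcal T(\tilde f,f_\lambda)\le A+1/m$, and so
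$$\int_ZQ_{\tilde f}\,d\rho_{\mathbf z}\le8A+\frac4m.$$
For $f\in\mathcal B_r$ we have $\Psi_f\lesssim\mu(r)|t|$, and therefore $\Psi_f^2\lesssim Q_f\log m$. We integrate the tail bound of Lemma 5.4 with radius $2r$, and use (5.1) and (5.10). This yields
$$E\,d_V^2(\tilde f)\lesssim\lambda r^2\log m+\frac{r^s+\log m}m\lesssim\lambda^\beta\log^5m.$$

Finally, for $\gamma\ge1$ we have $P-P_*=(\theta-\beta)(p_0-p)_+$. If $p<p_0$, then $q<\infty$, and $\theta=\beta$ holds exactly when $\beta=1$. This proves the last assertion. ∎

## 6. Appendix: some auxiliary results

Here $C$ is an absolute constant and the $\varepsilon_i$ are independent random signs.

**Proposition 6.1** (Dudley's bound; Corollary 2.2.5 and Lemma 2.2.7 of [19]). *Let $G\subset R^n$ be bounded, with Euclidean covering numbers $\mathcal N(G,\eta)$. Then*
$$\Big\|\sup_{u,v\in G}\sum_{i=1}^n\varepsilon_i(u_i-v_i)\Big\|_{L^4}\le C\int_0^{\operatorname{diam}G}\sqrt{\log\mathcal N(G,\eta)}\,d\eta.$$

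**Proposition 6.2** (Theorem 1 of [15], for the square loss). *Let $\mathcal G$ be a separable class of functions on $Z$ bounded by $B$. Suppose that $E\sup_{g\in\mathcal G}|\frac1m\sum_i\varepsilon_ig(z_i)|\le2B/\sqrt m$ for all $z_1,\dots,z_m$. Then, for $t\ge1$, with confidence $1-e^{-t}$,*
$$\int_Zg^2d\rho\le2\int_Zg^2d\rho_{\mathbf z}+\frac{CB^2(\log^3m+t)}m\qquad\text{for all }g\in\mathcal G.$$

**Proposition 6.3** (Assouad's lemma; Theorem 2.12 of [18]). *Consider probability measures indexed by $e\in\{-1,1\}^N$. Suppose that their Kullback–Leibler divergence is at most $1/2$ whenever the indices differ in one coordinate. Then, for every estimator of $e$, there is an $e$ under which the expected number of wrong coordinates is at least $N/4$.*
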